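# Tight Bounds for Line Graph Transformation on Strongly Regular Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Line graph transformation destroys strong regularity. On benchmarks, a single transformation lets the Weisfeiler–Leman test 3-WL separate every strongly regular pair that 4-WL separates. We show that this fails in general and determine how many transformations are needed. For every $k\ge4$ we construct two strongly regular graphs with $2^{O(k)}$ nodes that $k$-WL distinguishes, but that 3-WL cannot distinguish after any number $t\le k-3$ of transformations. The bound is sharp: for every even $k\neq 6$, applying $k-2$ transformations makes 3-WL at least as strong as $k$-WL on strongly regular graphs. In particular, two transformations are necessary and sufficient to match 4-WL. More generally, each transformation is worth $(j-1)/2$ dimensions to $j$-WL in the worst case, up to a bounded additive error in the number of transformations.

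## 1 Introduction

The Weisfeiler–Leman (WL) tests are the usual measure of the expressivity of graph neural networks (GNNs). Strongly regular graphs are standard hard inputs, since 3-WL cannot distinguish two of them with equal parameters. One remedy is to raise the dimension of the test. Another is to keep the test and transform its input.

Yang and Huang (2024) took the second route. They proved that a connected strongly regular graph other than $C_3,C_4,C_5$ stops being strongly regular after at most two line graph transformations. In their experiments one was enough: 3-WL on line graphs separated all 70 strongly regular pairs of the BREC benchmark, as 4-WL does on the root graphs. This raises two questions.

1. *On strongly regular graphs, is 3-WL on the line graph always as strong as 4-WL on the root graph?*
2. *If not, how many transformations does it take to match 4-WL, or $k$-WL?*

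The answer to the first question is no. Our counterexamples are Latin square graphs that hide an inconsistent linear system. A root node sees two dimensions of this system, and each transformation adds only one. The matching upper bounds use only regularity and diameter two.

Our contributions are as follows.

1. For every $k\ge4$ we construct strongly regular pairs that $k$-WL distinguishes, and on which 3-WL needs at least $k-2$ transformations. Their order $2^{O(k)}$ is optimal up to the constant in the exponent.
2. We prove that $k-2$ transformations always suffice for even $k\neq6$, and that $k-1$ suffice for odd $k\ge7$.
3. We extend both bounds to $j$-WL on the transformed graphs, for every $j\ge3$.

Appendix C contains the proofs.

## 2 Related works

**Line graphs and WL tests.** Yang (2026) showed that 3-WL on line graphs is strictly stronger than 3-WL on the roots, outside Whitney's exceptions, and is incomparable with 4-WL on general graphs. Kunisky and Sawczuk (2026) showed, in our indexing, that $2j$-WL on the roots subsumes $j$-WL on the line graphs, and that $2j$ is optimal for $j\ge3$. Yang (2027) proved that 3-WL separates every non-isomorphic pair after finitely many transformations, and that after $t$ transformations it is no stronger than $3(t+1)$-WL.

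**Strongly regular graphs.** The worst-case WL dimension of strongly regular graphs on $n$ nodes has order $\log n$. This was proved by Novotný (2026) and independently by Dbouk, Germany, Mouawad and Najem (see Novotný, 2026, §1.5). Together with Yang's bound, it shows that for infinitely many $k$, 3-WL needs at least $k/3-1$ transformations to match $k$-WL on this class. That argument says nothing about $k=4$. We raise the bound to $k-2$ for every $k\ge4$ and show that it is attained.

**Proof techniques.** Our linear system is of the type introduced by Cai, Fürer and Immerman (1992). Extending local solutions on Latin square graphs by means of a rank bound is the method of Novotný (2026). That method fixes the dimension up to a constant factor, whereas we need an exact threshold that differs between two tests.

For this purpose we model our base graph on $K_{k,k}$ minus a perfect matching, whose branchwidth exceeds its treewidth (Robertson and Seymour, 1991). We track small sets of equations as Ben-Sasson and Wigderson (2001) do, and compare homomorphism counts as Roberson (2022) does. The upper bounds build on the idea of Yang (2027) of recovering root nodes from the second line graph and encoding tuples of them in deeper iterates. Our addition is an encoding of optimal depth.

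## 3 Line graphs and their properties

**Notations.** Graphs are finite and simple unless stated otherwise. The line graph $L(G)$ has the edges of $G$ as nodes, two being adjacent when they meet. Its $t$-th iterate is $L^{(t)}(G)$. We write $G\equiv_kH$ if $k$-WL does not distinguish $G$ and $H$. As in Yang and Huang (2024), $k$-WL corresponds to the counting logic $\mathsf C^k$ with $k$ variables (Appendix A).

**Supports.** For $t\ge1$, a node of $L^{(t)}(G)$ is a pair of adjacent nodes of $L^{(t-1)}(G)$. Define its *support* by $\operatorname{supp}(v)=\{v\}$ for $v\in V(G)$ and $\operatorname{supp}(\{\eta,\zeta\})=\operatorname{supp}(\eta)\cup\operatorname{supp}(\zeta)$. For $S\subseteq V(G)$, the nodes with support in $S$ induce the graph $L^{(t)}(G[S])$.

**Lemma 1.** *Let $\xi$ be a node of $L^{(t)}(G)$.*

- *(a) The set $\operatorname{supp}(\xi)$ is connected and has at most $t+1$ nodes.*
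- *(b) If $v\notin\operatorname{supp}(\xi)$ has a neighbor in $\operatorname{supp}(\xi)$, then $v$ lies in the support of a neighbor of $\xi$.*
- *(c) If $G$ has minimum degree at least two, every connected set of at most $t+1$ nodes lies in the support of some node of $L^{(t)}(G)$.*

**Middles and ends.** A node of $L^{(2)}(G)$ is a path $a\,m\,b$ in $G$. We write it as $(m;\{a,b\})$ and call $m$ its *middle* and $a,b$ its *ends*. The next lemma is the regular case of an observation of Yang (2027).

**Lemma 2.** *If $G$ is $d$-regular with $d\ge4$, then "having the same middle" is defined in $L^{(2)}(G)$ by a $\mathsf C^3$ formula that depends only on $d$.*

## 4 Theoretical Framework

For $3\le j<k$, let $\ell_j(k)$ be the least $t$ such that
$$G\not\equiv_kH\quad\Longrightarrow\quad L^{(t)}(G)\not\equiv_jL^{(t)}(H)$$
for all strongly regular $G,H$ with equal parameters. We study this number in three steps.

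1. We construct pairs that resist transformation (Theorem 3).
2. We prove upper bounds for regular graphs of diameter two (Theorems 4 and 5).
3. We combine these bounds (Corollary 6).

### 4.1 Strongly regular graphs that resist transformation

**Theorem 3.** *Let $3\le j<k$. There are strongly regular graphs $G_0,G_1$ with parameters $(q^2,3(q-1),q,6)$, where $q=2^{O(j^2k)}$, such that $G_0\not\equiv_kG_1$ and*
$$L^{(t)}(G_0)\equiv_jL^{(t)}(G_1)\qquad\text{whenever }(j-1)(t+2)<2k .$$

The proof attaches a vector space of dimension at most $t+2$ to each node of $L^{(t)}$. Between moves of the pebble game, only $j-1$ pebbles stay on the board. We design a linear system in which every balanced sum of equations has rank at least $2k$, so these pebbles cannot retain such a sum. At the same time, the whole system is expressed by a pattern of treewidth at most $k-1$, which $k$-WL can count.

### 4.2 Matching upper bounds

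**Theorem 4.** *Let $G,H$ be $d$-regular graphs of diameter at most two, with $d\ge4$. Let $j\ge3$, and let $t\ge6$ be even. If $L^{(t)}(G)\equiv_jL^{(t)}(H)$, then $G\equiv_{(j-1)(t+2)/2}H$.*

In a graph of diameter two, any $t/2+1$ nodes lie in the support of one node of $L^{(t)}(G)$. The difficulty is that such a node is an unordered pair, so it may fail to tell these root nodes apart. For $t\ge6$ we break this symmetry without a further transformation. For $t=2$ we use a counting argument instead.

**Theorem 5.** *Let $G,H$ be $d$-regular graphs of diameter at most two, with $d\ge5$. If $L^{(2)}(G)\equiv_3L^{(2)}(H)$, then $G\equiv_4H$.*

### 4.3 The number of transformations needed

**Corollary 6.** *Let $3\le j<k$ and $t^*=\lceil 2k/(j-1)\rceil-2$. Then*
$$t^*\le\ell_j(k)\le\max\{6,\;2\lceil t^*/2\rceil\}.$$
*Moreover, $\ell_3(4)=2$. In particular, $\ell_3(k)=k-2$ for every even $k\ge4$ other than $6$.*

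The order of the graphs in Theorem 3 is essentially optimal. Fix $j$ and let $k$ be large. By Theorem 4, any pair with the two stated WL properties is $(k-j+1)$-WL equivalent. If it is strongly regular, it has $2^{\Omega(k)}$ nodes, because $O(\log n)$-WL identifies every strongly regular graph on $n$ nodes (Novotný, 2026, Theorem 1.1).

## 5 Comparison with the Empirical Evidence

The experiments of Yang and Huang (2024) are consistent with $\ell_3(4)=1$. Table 1 gives the proved bounds. The lower bounds also apply to every GNN whose expressivity is bounded by 3-WL, including the PPGN model used in those experiments.

| $k$ | 4 | 5 | 6 | 7 | 8 | 9 | 10 |
|---|---|---|---|---|---|---|---|
| Lower bound | **2** | 3 | 4 | 5 | **6** | 7 | **8** |
| Upper bound | **2** | 6 | 6 | 6 | **6** | 8 | **8** |

*Table 1: Transformations needed for 3-WL to match $k$-WL on strongly regular graphs.*

Our graphs are far larger than benchmark instances, and we report no experiments. They do allow a comparison of costs. With $n=q^2$ nodes and degree at least $2q$, each transformation multiplies the order by at least $\sqrt n$. At the first depth where it succeeds, 3-WL therefore colors at least $n^{3k/2}$ triples, whereas $k$-WL on the roots colors $n^k$ tuples.

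## 6 Conclusions

On strongly regular graphs, each line graph transformation is worth one WL dimension to 3-WL in the worst case. One transformation does not replace 4-WL, and two do. We have not determined $\ell_3(5)$ or $\ell_3(6)$, and for odd $k\ge7$ we leave open whether $\ell_3(k)$ is $k-2$ or $k-1$.

## Appendix A. Weisfeiler–Leman test

The logic $\mathsf C^k$ is first-order logic with $k$ variables and counting quantifiers. In a round of the *bijective $k$-pebble game* on $G,H$, Spoiler picks up one of $k$ pebble pairs, Duplicator chooses a bijection $\pi:V(G)\to V(H)$, and Spoiler places the pair on some $(v,\pi(v))$. Duplicator wins if the pebbles always define a partial isomorphism.

For $k\ge2$ the following are equivalent (Cai et al., 1992; Hella, 1996; Dvořák, 2010):

1. $G\equiv_kH$.
2. $G$ and $H$ satisfy the same $\mathsf C^k$ sentences.
3. Duplicator wins the bijective $k$-pebble game.
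4. $\hom(F,G)=\hom(F,H)$ for every graph $F$ of treewidth at most $k-1$.

We also use $\equiv_k$ for $\mathsf C^k$-equivalence of finite structures with unary and binary relations. The *type* $\operatorname{tp}(a,b)$ is the set of $\mathsf C^3$ formulas satisfied by $(a,b)$. On two given finite structures, each type is defined by a single formula. The type $\operatorname{tp}(a,b)$ determines the multiset of pairs $(\operatorname{tp}(a,c),\operatorname{tp}(c,b))$ over all elements $c$.

**Lemma 7.** *Let $j\ge3$. Each of the following operations preserves $\equiv_j$ when it is applied to both structures with the same $\mathsf C^j$ formulas:*

- *adding a definable unary or binary relation;*
- *adding, as new elements, the classes of a definable equivalence relation on a definable set, together with the quotient map.*

*In particular, one may add a copy of a definable set.*

*Proof.* We translate formulas back to the original structure. For the first operation, substitute the definition, renaming variables. For the second, let a variable ranging over classes range over representatives instead. To count classes, count their representatives separately for each class size and divide by that size. The structures are finite, so this is a finite Boolean combination of counting statements in the same variables. ∎

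## Appendix B. Details on strongly regular graphs

A graph is strongly regular with parameters $(n,d,\lambda,\mu)$ if it is $d$-regular on $n$ nodes, adjacent nodes have $\lambda$ common neighbors, and distinct non-adjacent nodes have $\mu$. We use two standard facts (Brouwer and Van Maldeghem, 2022).

1. The *Latin square graph* of a $q\times q$ Latin square has the cells as nodes. Two distinct cells are adjacent if they share a row, a column or a symbol. This graph has parameters $(q^2,3(q-1),q,6)$.
2. Strongly regular graphs that are unions of cliques, or that have degree at most four, are determined by their parameters. Hence two non-isomorphic strongly regular graphs with equal parameters have diameter two and degree at least five.

## Appendix C. Proofs

### C.1 Proofs of Lemmas 1 and 2

*Proof of Lemma 1.* (a) Adjacent nodes $\eta,\zeta$ of any iterate satisfy $|\operatorname{supp}(\zeta)\setminus\operatorname{supp}(\eta)|\le1$. This is clear in $G$. If $\eta=\{a,b\}$ and $\zeta=\{b,c\}$, the difference lies in $\operatorname{supp}(c)\setminus\operatorname{supp}(b)$, and induction applies. The size bound follows. For $t=1$ the support is an edge. For $t\ge2$ it is the union of two connected sets that meet.

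(b) This is clear for $t=0$. Let $\xi=\{\eta,\zeta\}$, where $v$ has a neighbor in $\operatorname{supp}(\eta)$. By induction, $v\in\operatorname{supp}(\eta')$ for a neighbor $\eta'$ of $\eta$. Then $\eta'\ne\zeta$, and $\{\eta,\eta'\}$ is the required neighbor of $\xi$.

(c) Order the set so that every initial segment is connected, and start with its first node. At each step, replace the current node $\eta$ by $\{\eta,\eta'\}$ for a neighbor $\eta'$. By (b), we can choose $\eta'$ to cover the first node that is still uncovered, if there is one. ∎

*Proof of Lemma 2.* Let $\xi=\{e,f\}$ and $\eta=\{f,g\}$ be adjacent in $L^{(2)}(G)$. Call the edge $\xi\eta$ *closed* if $e$ and $g$ meet. The common neighbors of $\xi,\eta$ are $2d-4$ nodes of the form $\{f,h\}$, together with $\{e,g\}$ if $\xi\eta$ is closed. So being closed is definable.

If $\xi\eta$ is closed, then $e,f,g$ form a claw or a triangle. Count the nodes $\zeta$ for which both $\xi\zeta$ and $\zeta\eta$ are closed edges. They are $\{e,g\}$ and the nodes $\{f,h\}$ where $h$ is a fourth edge meeting all of $e,f,g$. Their number is $d-2\ge2$ for a claw and $1$ for a triangle. Hence the claw edges $\xi\eta$ are definable. Two nodes have the same middle exactly when they are joined by a path of at most two claw edges. ∎

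### C.2 Proof of Theorem 3

All linear algebra in this subsection is over $\mathbb F_2$.

**The base graph.** Put $N=4j(j+1)$. Take $k$ *hubs* $1,\dots,k$, and for each $i\in\{1,\dots,k\}$ take $N$ *pages of class $i$*. Every hub or page $p$ contributes a *row node* $p^-$ and a *column node* $p^+$ to a bipartite graph $B$. A page $p$ of class $i$ owns the $2k-1$ edges
$$p^-p^+,\qquad p^-h^+,\quad h^-p^+\quad(h\text{ a hub},\ h\ne i).$$
There are no other edges. The graph $B$ is connected and has $\nu=2k(N+1)$ nodes. Let $E$ be its edge set. Call $T\subseteq E$ *small* if $|T|<|E|/j$, and *balanced* if neither $T$ nor $E\setminus T$ is small.

Let $r=5\nu$ and $Y=\mathbb F_2^r$. We choose a vector $w_{e,v}\in Y$ for each edge $e$ and each endpoint $v$ of $e$, subject to
$$\sum_{e\ni v}w_{e,v}=0\qquad\text{for every node }v. \tag{1}$$
For $T\subseteq E$, let $M(T)$ be the $\nu\times r$ matrix whose row $v$ is $\sum_{e\in T,\,e\ni v}w_{e,v}$. Then $M(T\triangle T')=M(T)+M(T')$.

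**Lemma 8.** *The vectors can be chosen so that $M(T)\ne0$ for all $T\notin\{\emptyset,E\}$, and $\operatorname{rank}M(T)\ge2k$ for all balanced $T$.*

*Proof.* Fix $T\notin\{\emptyset,E\}$. Call a node *mixed* if it has edges both inside and outside $T$. Call a page *split* if it owns edges both inside and outside $T$. Let there be $m$ mixed nodes and $\beta$ split pages. Since $B$ is connected, $m\ge1$. If $p$ is split then $p^-$ or $p^+$ is mixed, so $m\ge\beta$.

Suppose that $T$ is balanced. We claim that $m\ge2k+\beta/2$. If $\beta\ge4k$, this follows from $m\ge\beta$. So let $\beta<4k$. Since $k\ge j+1$,
$$\frac{kN}{j}-N\ \ge\ \frac{kN}{j(j+1)}=4k.$$
At least $kN/j$ pages own an edge of $T$, so more than $N$ pages lie entirely inside $T$. Likewise, more than $N$ lie entirely outside. For each hub $h$ there is thus a page of each kind whose class is not $h$. Hence $h^-$ and $h^+$ are mixed, and $m\ge2k+\beta$. This proves the claim.

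Put $\delta(T)=m-2k+1$ if $T$ is balanced, and $\delta(T)=m$ otherwise. In both cases $\delta(T)\ge1$ and $\beta\le2\delta(T)$. Call $T$ *bad* if $\operatorname{rank}M(T)\le m-\delta(T)$. It suffices to find vectors for which no set is bad.

Choose the vectors uniformly subject to (1). The rows of $M(T)$ at mixed nodes are then independent and uniform in $Y$. If $T$ is bad, then $\delta=\delta(T)$ of these rows each lie in the span of the preceding ones. This has probability at most $2^\nu2^{(\nu-r)\delta}$.

A set $T$ is specified by saying which pages are inside, outside or split, and listing its edges in the split pages. So at most $3^{kN}2^{4k\delta}\le2^{2\nu\delta}$ sets have $\delta(T)=\delta$. The expected number of bad sets is at most $\sum_{\delta\ge1}2^{(4\nu-r)\delta}<1$. ∎

Fix such vectors. A symmetric difference of at most $j-1$ small sets cannot have a small complement. Lemma 8 therefore gives the following property.

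> $(\ast)$ If $T$ is a symmetric difference of at most $j-1$ small sets and $\operatorname{rank}M(T)<2k$, then $T$ is small.

**The two graphs.** Let $X=\mathbb F_2^{V(B)}$, and identify each node of $B$ with its unit vector. Fix an edge $e_0\in E$. For each edge $e=uv$ with row node $u$ and column node $v$, put
$$f_{u,v}(y,y')=w_{e,u}\cdot y+w_{e,v}\cdot y',\qquad \sigma(u,v)=[e=e_0].$$
For all other $(x,x')\in X^2$, put $f_{x,x'}=0$ and $\sigma(x,x')=0$. On $Q=X\times Y\times\mathbb F_2$ define, for $\varepsilon\in\{0,1\}$,
$$(x,y,z)*_\varepsilon(x',y',z')=\bigl(x+x',\ y+y',\ z+z'+f_{x,x'}(y,y')+\varepsilon\,\sigma(x,x')\bigr).$$
Either factor can be recovered, coordinate by coordinate, from the product and the other factor. So $*_\varepsilon$ is a Latin square of order $q=2^{6\nu+1}=2^{O(j^2k)}$. Let $G_\varepsilon$ be its Latin square graph. The *position* of the cell $((x,y,z),(x',y',z'))$ is $(x,x')$.

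**Lemma 9.** $G_0\not\equiv_kG_1$.

*Proof.* Define a multigraph $F$ with one node for each hub or page. For each edge $e=p_1^-p_2^+$ of $B$, add a clique on four new nodes $e_{00},e_{01},e_{10},e_{11}$, and add the edges $p_1e_{00}$ and $p_2e_{00}$. These two edges are parallel if $p_1=p_2$.

The following bags form a tree decomposition of $F$:

- a central bag containing all hubs;
- for each page $p$ of class $i$, a bag containing $p$ and the hubs other than $i$, attached to the central bag;
- for each $e$, the bag $\{p_1,p_2,e_{00}\}$, attached to the bag of the page that owns $e$;
- for each $e$, the bag $\{e_{00},e_{01},e_{10},e_{11}\}$, attached to the previous one.

Since $k\ge4$, the treewidth of $F$ is at most $k-1$.

For a graph $G$ with adjacency matrix $A$, put
$$Z(G)=\sum_{g:V(F)\to V(G)}\ \prod_{ab\in E(F)}(A+3I)_{g(a),g(b)}=\sum_{D\subseteq E(F)}3^{|D|}\hom(F/D,G).$$
Here $F/D$ is obtained by contracting $D$, and it contributes zero if a remaining edge becomes a loop. Contraction does not increase treewidth, so $Z$ is invariant under $\equiv_k$. We show that $Z(G_0)>Z(G_1)$.

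In a Latin square graph, $A+3I$ is the sum of the three equivalence relations "same row", "same column" and "same symbol". Expand $Z(G_\varepsilon)$ by labeling each edge of $F$ with one of these relations and assigning a position to each node of $F$.

If the positions violate a label, the term is zero for both graphs. Otherwise the term counts the solutions of a linear system in the remaining coordinates of the cells. This system is homogeneous for $\varepsilon=0$, and has the same left-hand side for $\varepsilon=1$. So each term for $G_0$ is at least the corresponding term for $G_1$. It remains to find one such system that is unsolvable for $\varepsilon=1$.

Give each hub or page $p$ the position $(p^-,p^+)$. For $e=uv$ with $u=p_1^-$ and $v=p_2^+$, give $e_{ab}$ the position $(u+a\mathbf 1,v+b\mathbf 1)$, where $\mathbf 1\in X$ is the all-ones vector. Use the labels

- "same row" on $p_1e_{00}$, $e_{00}e_{01}$ and $e_{10}e_{11}$;
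- "same column" on $p_2e_{00}$, $e_{00}e_{10}$ and $e_{01}e_{11}$;
- "same symbol" on $e_{00}e_{11}$ and $e_{01}e_{10}$.

The positions respect these labels. Suppose that there is a solution for $\varepsilon=1$. Let $y_{p^-}$ and $y_{p^+}$ be the $Y$-coordinates of the row and the column of the cell assigned to $p$.

For each $e=uv$, add up the last coordinates of the symbols in the four cells $e_{ab}$. The sum is zero, because the symbols agree in pairs. The last coordinate of each row and each column occurs twice and cancels. The functions $f$ and $\sigma$ vanish at the three cells other than $e_{00}$, because $u+\mathbf 1$ and $v+\mathbf 1$ are not unit vectors. Hence
$$w_{e,u}\cdot y_u+w_{e,v}\cdot y_v=[e=e_0].$$
Summing over $e\in E$ and using (1) gives $0=1$, a contradiction. ∎

**Local solutions.** For a subspace $U\le X$, let $\mathcal M(U)$ be the space of $\nu\times r$ matrices $M$ whose columns $M^1,\dots,M^r$ lie in $U$. The pairing
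$$\langle M,\varphi\rangle=\sum_{i=1}^r\varphi(M^i)_i$$
identifies the linear maps $\varphi:U\to Y$ with the linear functionals on $\mathcal M(U)$, compatibly with restriction.

Suppose that $\dim U<2k$, and let $\mathcal T(U)$ be the family of small sets $T$ with $M(T)\in\mathcal M(U)$. By $(\ast)$ and $j\ge3$, this family is closed under symmetric difference. Call a linear map $\varphi$ *good on $U$* if
$$\langle M(T),\varphi\rangle=[e_0\in T]\qquad\text{for all }T\in\mathcal T(U).$$
A map that is good on $U$ is good on every subspace of $U$. By Lemma 8, $\mathcal T(0)=\{\emptyset\}$, so the zero map is good on the zero space.

**Lemma 10.** *Let $U_0,\dots,U_{j-1}\le X$ have dimension less than $2k$. Every good map $\varphi:U_0\to Y$ extends to a linear map $\psi:X\to Y$ that is good on each $U_i$.*

*Proof.* For $M\in\mathcal M(U_0)$ and $T_i\in\mathcal T(U_i)$, prescribe
$$M+\sum_{i=1}^{j-1}M(T_i)\ \longmapsto\ \langle M,\varphi\rangle+\sum_{i=1}^{j-1}[e_0\in T_i].$$
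Both sides are linear in $(M,T_1,\dots,T_{j-1})$. Suppose that the left side is zero. Then $M=M(T)$ for $T=T_1\triangle\cdots\triangle T_{j-1}$. This matrix has rank less than $2k$, so $T\in\mathcal T(U_0)$ by $(\ast)$. Since $\varphi$ is good, the right side is zero.

The prescription is therefore a well-defined linear functional on a subspace of $\mathcal M(X)$. Any extension to $\mathcal M(X)$ gives $\psi$. ∎

Let $G_\varepsilon[U]$ be the subgraph induced by the cells with position in $U\times U$. For a linear map $\varphi$, put $\hat\varphi(x,y,z)=(x,y+\varphi(x),z)$. Let $\hat\varphi$ act on cells through their rows and columns, and on nested pairs of cells elementwise.

**Lemma 11.** *If $\varphi$ is good on $U$, then $\hat\varphi$ is a position-preserving isomorphism $G_0[U]\to G_1[U]$.*

*Proof.* If $e=uv$ with $u,v\in U$, then $\{e\}\in\mathcal T(U)$ and $\langle M(\{e\}),\varphi\rangle=f_{u,v}(\varphi(u),\varphi(v))$. Hence $f_{x,x'}(\varphi(x),\varphi(x'))=\sigma(x,x')$ for all $x,x'\in U$. Since $f_{x,x'}$ is linear,
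$$\hat\varphi(a)*_1\hat\varphi(b)=\hat\varphi(a*_0b)\qquad\text{for all }a,b\in U\times Y\times\mathbb F_2 .$$
So $\hat\varphi$ maps rows, columns and symbol classes bijectively to rows, columns and symbol classes. ∎

**Duplicator's strategy.** Assume $(j-1)(t+2)<2k$. For a node $\xi$ of $L^{(t)}(G_\varepsilon)$, let $U(\xi)\le X$ be spanned by both entries of the positions of all cells in $\operatorname{supp}(\xi)$.

One cell contributes at most two dimensions. Adjacent cells agree in $x$, in $x'$ or in $x+x'$, so each further cell of a connected set contributes at most one. By Lemma 1(a),
$$\dim U(\xi)\le t+2. \tag{2}$$

Consider the bijective $j$-pebble game on $L^{(t)}(G_0)$ and $L^{(t)}(G_1)$. After Spoiler picks up a pair, let $(\xi_i,\xi_i')$ for $1\le i\le j-1$ be the other pairs. Put $U_0=\sum_iU(\xi_i)$, where unused pairs contribute the zero space. Duplicator maintains a map $\varphi$, good on $U_0$, with $\hat\varphi(\xi_i)=\xi_i'$ for all pairs in use. Initially this is the zero map.

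For each subspace $W\le X$ of dimension at most $t+2$, put
$$U_i=W+\sum_{i'\ne i}U(\xi_{i'})\qquad(1\le i\le j-1).$$
By (2), all of $U_0,\dots,U_{j-1}$ have dimension less than $2k$. Lemma 10 gives an extension $\psi_W$ of $\varphi$ that is good on each of them, and hence on $W$.

Duplicator sends each node $\xi$ with $U(\xi)=W$ to $\hat\psi_W(\xi)$. By Lemma 11, $\hat\psi_W$ is an isomorphism $L^{(t)}(G_0[W])\to L^{(t)}(G_1[W])$ that preserves $U(\cdot)$. It therefore matches the nodes with $U(\xi)=W$ in the two graphs. Taken over all $W$, these maps form a bijection.

Suppose that Spoiler places the pair on $\xi$, and let $W=U(\xi)$. For any $j-1$ of the $j$ pairs, the associated spaces sum to one of $U_0,\dots,U_{j-1}$, and $\hat\psi_W$ matches those pairs. So the invariant holds whichever pair Spoiler picks up next.

Since $j\ge3$, any two pairs belong to such a group of $j-1$. Lemma 11 then shows that equality and adjacency between them are preserved. Duplicator wins, and with Lemma 9 this proves Theorem 3. ∎

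### C.3 Proof of Theorem 4

Write $t=2s-2$ with $s\ge4$, and let $V_i$ be the node set of $L^{(i)}(G)$. We perform every construction for $G$ and $H$ with the same formulas.

**Step 1: recovering the even levels.** Every iterate is regular of degree at least four. By Lemmas 2 and 7, we may add $V_{t-2}$ to $L^{(t)}(G)$, together with the map to middles.

The ends of a node are the middles of its neighbors, other than its own middle. Two elements of $V_{t-2}$ are adjacent exactly when they are the middle and an end of one node. So both relations are definable. Repeating this gives $\mathsf C^j$-equivalent structures on $V_t\cup V_{t-2}\cup\dots\cup V_0$, with the levels, their adjacency relations, middles and ends.

**Step 2: breaking the symmetry.** Say that $\xi$ *names* $a$ if no other element $a'$ has $\operatorname{tp}(\xi,a')=\operatorname{tp}(\xi,a)$. Suppose that $a$ is the only element standing in given $\mathsf C^3$-definable binary relations to some elements named by $\xi$. Then $\xi$ names $a$, since each relation can be checked separately with the third variable.

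Let $\xi$ name two adjacent nodes $\eta,\zeta$ of an even level $i\ge2$. It names their middles. It also names one end of $\eta$: their common end if the middles coincide, and the middle of $\zeta$ otherwise. Hence it names both ends of $\eta$, and likewise both ends of $\zeta$.

Each end is adjacent to its middle, so this argument can be repeated at level $i-2$. By induction, $\xi$ names every node of $\operatorname{supp}(\eta)\cup\operatorname{supp}(\zeta)$.

Now let $o\in V_{t-4}$ have distinct neighbors $o_1,o_2,o_3$, and let $o_4\ne o$ be a neighbor of $o_2$. Put
$$\kappa=(o;\{o_1,o_2\}),\quad \eta=(o;\{o_1,o_3\}),\quad\zeta=(o_2;\{o,o_4\}),\quad\xi=(\kappa;\{\eta,\zeta\}).$$
Both $\eta$ and $\zeta$ are adjacent to $\kappa$, so $\xi\in V_t$. Only $\eta$ has the same middle as $\kappa$, so $\xi$ names $\kappa$, $\eta$ and $\zeta$. It therefore names every node in the supports of $o,o_1,o_2,o_3,o_4$.

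**Step 3: naming any $s$ root nodes.** Let $v_1,\dots,v_s\in V_0$. For $i\ge2$, choose $m_i$ equal or adjacent to each of $v_1$ and $v_i$. The set
$$\{v_1\}\cup\{m_i,v_i:2\le i\le s-3\}\cup\{m_{s-2},m_{s-1}\}$$
is connected and has at most $2s-5=t-3$ nodes. By Lemma 1(c), it lies in the support of some $o\in V_{t-4}$.

The node $v_s$ is within distance two of $\operatorname{supp}(o)$. Applying Lemma 1(b) at most twice, choose a path $o,o_2,o_4$ whose supports cover $v_s$. The nodes $v_{s-2},v_{s-1}$ are within distance one of $\operatorname{supp}(o)$. Use Lemma 1(b) to choose neighbors $o_1$ and then $o_3$ of $o$ that cover them, if they are not yet covered.

A node chosen to cover something new differs from all earlier choices. Choices that are not needed for covering can be made arbitrarily subject to the distinctness conditions of Step 2, since degrees are at least four. The resulting $\xi$ names $v_1,\dots,v_s$.

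**Step 4: simulation.** For each tuple $\theta=(\theta_1,\dots,\theta_s)$ of types realized in either structure, let $D_\theta$ be the set of $\xi\in V_t$ that name root nodes $v_1,\dots,v_s$ with $\operatorname{tp}(\xi,v_i)=\theta_i$. This set and the maps $\xi\mapsto v_i$ are definable.

Add disjoint copies of all $D_\theta$, and then the quotient of their union by equality of $(v_1,\dots,v_s)$. By Step 3, this quotient is $V_0^s$, with its coordinate maps. The structures remain $\mathsf C^j$-equivalent by Lemma 7.

Finally, every $\mathsf C^{(j-1)s}$ sentence about the root graph translates into $\mathsf C^j$. Store its variables in the coordinates of $j-1$ variables over $V_0^s$, leaving one variable spare. Equality and adjacency of coordinates are definable binary relations.

To quantify over one coordinate of a tuple variable $\bar a$, let the spare variable range over the tuples that agree with $\bar a$ in the other coordinates. It then takes over the role of $\bar a$, and $\bar a$ becomes spare. This preserves the number of witnesses. Hence $G\equiv_{(j-1)s}H$. ∎

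### C.4 Proof of Theorem 5

We first recover the intermediate level $L(G)$, in the spirit of the backward transfer theorem of Yang (2026). The *incidence structure* of a graph has its nodes and edges as two sorts, with the membership relation.

**Lemma 12.** *Let $K,K'$ be $\Delta$-regular graphs with $\Delta>6$ and least eigenvalue at least $-2$. If $L(K)\equiv_3L(K')$, then their incidence structures are $\mathsf C^3$-equivalent.*

*Proof.* We work with pairs of real matrices, one for $K$ and one for $K'$, and perform all operations componentwise. Let $\Gamma$ be the pair of node–edge incidence matrices. Then $A=\Gamma\Gamma^\top-\Delta I$ is the pair of adjacency matrices.

Let $\mathcal A$ consist of the pairs of edge-by-edge matrices whose entries are a common function of the type in $L(K)$ and $L(K')$. It is closed under matrix product, transposition and the entrywise product $\circ$. It contains $I$, the all-ones matrix $J$, and $\Gamma^\top\Gamma$. Since $L(K)\equiv_3L(K')$, the two components of each member have equal entry sums.

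*Claim.* Let $\mathcal D$ be a linear space of pairs of matrices with rows indexed by edges. If $\mathcal D$ is closed under $\circ$ and under left multiplication by $\Gamma^\top\Gamma$, then $\Gamma\mathcal D$ is closed under $\circ$.

Indeed, $\Gamma\mathcal D$ is closed under left multiplication by polynomials in $A$, including the spectral projections. So it suffices to consider $R,S\in\Gamma\mathcal D$ with $AR=\alpha R$ and $AS=\beta S$, where $\alpha,\beta\ge-2$. Expanding $\sum_{v\sim u}(R_{uz}+R_{vz})(S_{uz}+S_{vz})$ gives
$$\Gamma\bigl((\Gamma^\top R)\circ(\Gamma^\top S)\bigr)=\bigl((\Delta+\alpha+\beta)I+A\bigr)(R\circ S).$$
The left side lies in $\Gamma\mathcal D$. The first factor on the right has eigenvalues at least $\Delta-6>0$, so its inverse is a polynomial in $A$. This proves the claim.

Apply the claim to $\mathcal A$ and then to $\mathcal A\Gamma^\top$. It follows that the block space
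$$\mathcal W=\begin{pmatrix}\Gamma\mathcal A\Gamma^\top&\Gamma\mathcal A\\ \mathcal A\Gamma^\top&\mathcal A\end{pmatrix}$$
is closed under $\circ$. It is also closed under products and transposition. It contains the incidence relation and, by regularity, the all-ones blocks. It contains both identity blocks, because the inverse of $\Gamma\Gamma^\top$ is a polynomial in $A$. The columns of $\Gamma$ sum to two, so the components of each member of $\mathcal W$ have equal entry sums.

By induction, $\mathcal W$ contains the pair of truth tables of every $\mathsf C^3$ formula with at most two free variables. To see this, note that a formula with three free variables is a Boolean combination of formulas with at most two. Its witnesses are therefore counted by sums of matrix and entrywise products, and thresholds are applied by entrywise polynomial interpolation. Equality of entry sums now shows that the two structures satisfy the same sentences. ∎

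*Proof of Theorem 5.* Line graphs have least eigenvalue at least $-2$, and $L(G),L(H)$ have degree $2d-2\ge8$. So Lemma 12 applies to them. Using Lemmas 2 and 7, add the root nodes to their incidence structures, with middles, ends and adjacency.

A root node $v$ belongs to a root edge $e$ exactly when some node of $L^{(2)}$ contains $e$ and has middle $v$. Since the diameter is at most two, the non-adjacent pairs of root nodes arise by identifying paths that have the same non-adjacent ends. We thus obtain $\mathsf C^3$-equivalent structures containing the root nodes and all their two-element sets, with membership.

Write $ab$ for $\{a,b\}$. For distinct root nodes, put $\chi(abc)=\operatorname{tp}(ab,bc)$. Below, "determines" always refers to one rule valid in both structures.

**Step 1: permuting a triple.** Clearly $\chi(abc)$ determines $\chi(cba)$. The two-element sets that meet each of $ab$ and $bc$ in exactly one node are $ac$ and the sets $bv$ with $v\notin\{a,b,c\}$. The color $\chi(abc)$ determines the multiset of their types with $ab$.

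It also determines $\operatorname{tp}(ab,b)$, and hence the multiset of types $\operatorname{tp}(ab,bv)$ over $v\notin\{a,b\}$. Remove the known term $v=c$ and subtract. What remains is $\operatorname{tp}(ab,ac)=\chi(bac)$. So $\chi(abc)$ determines the colors of all permutations of the triple, and all adjacencies within it.

**Step 2: counting extensions.** Fix $a,b,c$ and put $\delta=\chi(abc)$. Let $n(\alpha,\beta,\gamma)$ be the number of nodes $v\notin\{a,b,c\}$ with
$$\chi(bcv)=\alpha,\qquad\chi(acv)=\beta,\qquad\chi(abv)=\gamma .$$
We claim that $\delta$ determines the function $n$.

Consider the sets from Step 1, now with their types to both $ab$ and $bc$. After removing the known contribution of $ac$, we obtain the $(\alpha,\gamma)$-marginal of $n$. Permuting $a,b,c$ gives the other two-variable marginals.

The two-element sets that avoid $ab$ and meet $bc$ are the sets $cv$ with $v\notin\{a,b,c\}$. So $\delta$ determines the multiset of pairs $(\operatorname{tp}(ab,cv),\chi(bcv))$. Through the four sets that meet both $ab$ and $cv$, the type $\operatorname{tp}(ab,cv)$ determines the multiset
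$$(\chi(abc),\chi(bcv)),\quad(\chi(bac),\chi(acv)),\quad(\chi(abv),\chi(bvc)),\quad(\chi(bav),\chi(avc)).$$

Given $\delta$ and $\alpha$, we can delete one copy of the first entry, and we know $\chi(bac)$ and $\chi(bvc)$. Of the three remaining entries, only the last can differ from $\chi(bac)$ in its first coordinate and from $\chi(bvc)$ in its second. By Step 1, it does so exactly when $\gamma\ne\delta$ and $\beta\ne\alpha$, and it then determines $\gamma$ and $\beta$.

Hence $n(\alpha,\beta,\gamma)$ is determined whenever $\gamma\ne\delta$ and $\beta\ne\alpha$. The $(\alpha,\beta)$-marginal then gives $n(\alpha,\beta,\delta)$ for $\beta\ne\alpha$. Finally, the $(\alpha,\gamma)$-marginal gives $n(\alpha,\alpha,\gamma)$. This proves the claim.

**Step 3: the game.** In the bijective 4-pebble game on $G,H$, Duplicator maintains the following invariant. After a pair is picked up, the remaining pairs are part of a correspondence $(a,b,c)\mapsto(a',b',c')$ with $\chi(abc)=\chi(a'b'c')$. Such triples exist initially, because the structures are equivalent.

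By Step 2, the correspondence extends to a bijection $V(G)\to V(H)$ that preserves $(\alpha,\beta,\gamma)$. Whichever node $v$ Spoiler chooses, every triple of distinct nodes among $a,b,c,v$ has the same color as its image. So the pebbles define a partial isomorphism, and the invariant persists. Hence $G\equiv_4H$. ∎

### C.5 Proof of Corollary 6

If $t<t^*$, then $(j-1)(t+2)<2k$. Theorem 3 therefore gives $\ell_j(k)\ge t^*$.

For the upper bound, let $G,H$ be strongly regular with equal parameters and $G\not\equiv_kH$. By Appendix B, they have diameter two and degree at least five. If $t\ge\max\{6,t^*\}$ is even, then $(j-1)(t+2)/2\ge k$, and Theorem 4 gives $L^{(t)}(G)\not\equiv_jL^{(t)}(H)$.

For $j=3$ we have $t^*=k-2$, so the two bounds coincide for even $k\ge8$. For $k=4$, Theorem 5 gives the matching upper bound $\ell_3(4)\le2$. ∎
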